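# OPTIMAL SUCCESS EXPONENTS FOR SPHERICAL SPIN GLASS OPTIMIZATION WITH SUBQUADRATICALLY MANY QUERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of a mixed $p$-spin Gaussian polynomial on the unit sphere of $\mathbb R^N$. An algorithm may make $Q$ adaptive linear queries, where $N\ll Q\ll N^2$, and its computations are unrestricted. For every level $\lambda$, the best probability of reaching $\lambda$, averaged over the objective, is $\exp(-N\alpha_*(\lambda)+o(N))$. We give a one-dimensional variational formula for the *optimal success exponent* $\alpha_*$ and solve it for the pure models. An orthogonalized gradient ascent approaches this exponent. It follows that $\exp(N\alpha_*(\lambda)-o(N))$ independent runs of such algorithms are necessary to reach $\lambda$. For pure models and fixed $\lambda$, this bound is tight on a typical objective up to an error in the exponent that vanishes as $p\to\infty$. For suitable mixtures, an exploration/selection algorithm succeeds with a population whose size is an arbitrarily small power of the bound.

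*Key words and phrases.* Black-box optimization, spin glasses, large deviations, parallel runs, selection.

## 1. Introduction.

Randomized optimization methods are often compared through the exponents that govern their probability of success. On a fixed finite space, such exponents were studied by Trouvé (1996) for generalized simulated annealing and by Cerf (1996) for genetic algorithms. François (2002) bounded them explicitly for the exploration/selection (E/S) algorithm. He used his bounds to choose between an interacting population and independent runs of simulated annealing. That comparison involves two given algorithms, and it leads to two broader questions. On a natural class of objectives, what is the best exponent that *any* run of a given length can have? Can selection do better than independent copies of the best possible run?

We study these questions for the spherical spin glasses, the standard isotropic model of a rugged function in high dimension. The algorithms of Subag (2021) and of El Alaoui, Montanari and Sellke (2021) reach an explicit level, called the algorithmic threshold, which may lie strictly below the maximum. Sellke (2023) proved that low temperature Langevin dynamics approaches this level in the pure models. Huang and Sellke (2021, 2023) proved that an algorithm with a dimension-free Lipschitz constant exceeds it by a fixed amount with probability at most $e^{-cN}$. Their constant $c$ depends on the Lipschitz constant, and its best value is not identified. Query lower bounds were obtained for quadratic objectives by Simchowitz, El Alaoui and Recht (2018), and for energies indexed by a tree by Addario-Berry and Maillard (2020). Benning (2025) describes the typical behavior of gradient methods on isotropic Gaussian functions.

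Above the threshold, success is a rare event, and its exponent limits what restarts and parallel runs can achieve. We compute this exponent at every level, for every polynomial mixture, over all algorithms that make $o(N^2)$ queries. No stability assumption is made.

The formula expresses a trade-off. Following the gradient raises the mean of the final value, but it uses up variance. An algorithm that aims above the threshold should lag behind the available gradient information, and keep some variance for a favorable fluctuation. In dual form, the answer is the extended Parisi formula with a lower bound imposed on its order parameter.

The proof uses two known tools. The first is conditioning on weak Gaussian observations [Eldan (2020), El Alaoui and Montanari (2022)]. The second is the method of Gaussian mixtures for exponential martingales [de la Peña, Klass and Lai (2004)]. They are connected by the following observation: given a weak observation of the output, every query may be replaced by an affine function of the output.

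Section 2 defines the model and the algorithms, and Section 3 states the results. Section 4 collects standard facts. Section 5 finds the exact law of the value reached by orthogonal ascent. Section 6 proves the matching bound for all algorithms. Section 7 contains examples and the comparison with selection. The sufficiency of independent runs is proved in the Appendix.

## 2. The model and the algorithms.

Fix a polynomial

$$\xi(q)=\sum_{p=1}^{\bar p}\gamma_p^2q^p \tag{2.1}$$

of degree $\bar p\ge2$, called the *mixture*. The model is *pure* when $\xi(q)=q^p$. Let $G$ be a standard Gaussian vector in $\mathcal H=\bigoplus_{p\le\bar p}(\mathbb R^N)^{\otimes p}$, and put

$$\Phi(x)=(\gamma_px^{\otimes p})_{p\le\bar p},\qquad f(x)=N^{-1/2}\langle G,\Phi(x)\rangle. \tag{2.2}$$

Thus $\langle\Phi(x),\Phi(x')\rangle=\xi(x\cdot x')$. The problem is to maximize $f$ on the unit sphere.

*Query algorithms.* A query is a vector $\varphi\in\mathcal H$, and its answer is $\langle G,\varphi\rangle$. An algorithm in the class $\mathcal A(Q)$ makes at most $Q$ queries and returns a unit vector $X$. Each query, as well as $X$, is a measurable function of the previous answers and of a random seed independent of $G$.

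One value of $f$ costs one query, and one gradient costs $N$ queries. Hence $\mathcal A(Q)$ contains simulated annealing with any proposals and any schedule, and every evolutionary algorithm, provided that $f$ is evaluated at most $Q$ times.

*Orthogonal ascent.* Choose a subdivision $0=q_0<q_1<\dots<q_K=1$, with $K<N$, and let $d_\ell=q_\ell-q_{\ell-1}$.

- Start from $m_0=0$.
- For $\ell=1,\dots,K$:
  1. Let $P_\ell$ be the projection on $\{e_1,\dots,e_{\ell-1}\}^\perp$, and compute $v_\ell=P_\ell\nabla f(m_{\ell-1})$.
  2. Put $e_\ell=v_\ell/|v_\ell|$ and $m_\ell=m_{\ell-1}+\sqrt{d_\ell}\,e_\ell$.
- Return $X=m_K$.

When $\gamma_1=0$ we have $v_1=0$, and $e_1$ is drawn uniformly from the sphere. The algorithm belongs to $\mathcal A(KN)$. By polynomial interpolation, it can also be run with $(\bar p+1)KN$ values of $f$ in the unit ball.

NOTE. Growing a solution by orthogonal increments is the idea of Subag (2021). Gradient versions were developed by El Alaoui, Montanari and Sellke (2021). In those works all the steps are small. The steps that we use above the threshold are not all small.

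*Exploration/selection.* We also use the following version of E/S in the ball, with population size $n$ and a subdivision as above. Put $\hat x_0=0$. In generation $\ell$, create $n$ offspring $\hat x_{\ell-1}+\sqrt{d_\ell}\,w$, with independent uniform unit vectors $w$ orthogonal to $\hat x_{\ell-1}$. The offspring with the largest value of $f$ becomes $\hat x_\ell$. The output is $\hat x_K$.

## 3. Main results.

### 3.1. *Some definitions.*

Let $\mathcal U$ be the set of absolutely continuous nondecreasing functions $U$ on $[0,1]$ with $U(0)=0$ and $U\le\xi'$. One may think of $\xi'(q)$ as the gradient variance available at squared radius $q$, and of $U(q)$ as the part that has been used. Put

$$M(U)=\int_0^1\sqrt{U'(q)}\,dq,\qquad V(U)=\int_0^1\big(\xi'(q)-U(q)\big)\,dq. \tag{3.1}$$

Define $\lambda_*=\sup_{\mathcal U}M$ and

$$\Lambda(\theta)=\sup_{U\in\mathcal U}\Big\{\theta M(U)+\frac{\theta^2}2V(U)\Big\},\qquad \alpha_*(\lambda)=\inf_{U\in\mathcal U,\ V(U)>0}\frac{(\lambda-M(U))_+^2}{2V(U)}. \tag{3.2}$$

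When $\gamma_1=0$, we have $\lambda_*=\int_0^1\sqrt{\xi''}$ by (4.4) below. This is the algorithmic threshold. Finally, for a positive piecewise $C^1$ function $\chi$ on $[0,1]$, with jumps allowed, put

$$\mathcal P(\chi)=\frac12\xi'(0)\chi(0)+\frac12\int_0^1\Big(\xi''\chi+\frac1\chi\Big)dq. \tag{3.3}$$

### 3.2. *Statements.*

Probabilities and expectations are taken over both $G$ and the seed. Limits are taken as $N\to\infty$, with $\xi$ fixed.

**THEOREM 1** (Exponential moments). *Let $Q_N/N\to\infty$ and $Q_N/N^2\to0$. For every $\theta>0$,*

$$\frac1N\log\sup_{\mathcal A(Q_N)}\mathbb E\,e^{\theta Nf(X)}\longrightarrow\Lambda(\theta). \tag{3.4}$$

*Moreover,*

$$\Lambda(\theta)=\theta\inf\{\mathcal P(\chi);\ \chi(q)+\theta q\text{ is nonincreasing}\}. \tag{3.5}$$

**THEOREM 2** (Optimal success exponent). *Let $Q_N/N\to\infty$ and $Q_N/N^2\to0$. For every real $\lambda$,*

$$-\frac1N\log\sup_{\mathcal A(Q_N)}\mathbb P\big(f(X)\ge\lambda\big)\longrightarrow\alpha_*(\lambda). \tag{3.6}$$

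*The limit is positive if and only if $\lambda>\lambda_*$. For every $\varepsilon>0$, orthogonal ascent with a suitable subdivision, independent of $N$, has exponent at most $\alpha_*(\lambda)+\varepsilon$.*

**THEOREM 3** (Number of independent runs).

*(i) Let $Q_N=o(N^2)$ and $\kappa<\alpha_*(\lambda)$. Run at most $e^{\kappa N}$ algorithms of $\mathcal A(Q_N)$ on the same objective, without communication. The probability that one of them reaches $\lambda$ tends to $0$.*

*(ii) For all $\lambda,\varepsilon>0$, there exists $p_0$ such that the following holds for $\xi(q)=q^p$ with $p\ge p_0$. For a suitable subdivision, the best of $\lceil e^{N(\alpha_*(\lambda)+\varepsilon)}\rceil$ independent runs of orthogonal ascent on the same objective reaches $\lambda$ with probability tending to $1$.*

**THEOREM 4** (Advantage of selection). *For every integer $k\ge1$, there exists a mixture with $\alpha_*(3k)\ge k/2$ on which E/S, with $n=\lceil e^{8N}\rceil$ and a suitable subdivision, reaches the level $3k$ in $k$ generations with probability tending to $1$.*

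On this mixture, E/S makes $kn$ evaluations, whereas independent runs with $o(N^2)$ queries each must number at least $n^{k/16-o(1)}$.

REMARK. For $\gamma_1=0$, the functional (3.3) is the spherical extended Parisi functional of El Alaoui, Montanari and Sellke (2021), with order parameter $-\chi'$. Their threshold is its infimum under the constraint $-\chi'\ge0$. Formula (3.5) gives an algorithmic meaning to every constraint $-\chi'\ge\theta$.

Our class of algorithms and that of Huang and Sellke are not nested. A Lipschitz algorithm may read all of $G$, while ours may be discontinuous and may take $o(N)$ gradient steps.

We do not prove that the bound in Theorem 3(i) is tight for each fixed mixture. It cannot be tight above the limiting maximum of $f$, where success requires an atypical objective.

## 4. Notation and recalls.

The letter $C$ denotes constants that do not depend on $N$ or on the algorithm. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\mathrm{KL}$ for relative entropy.

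*Adaptive queries.* Suppose that the queries are linearly independent, and that each is a function of the previous answers. By successive Gaussian conditioning, the density of the answers at a point $g$ is the centered Gaussian density whose covariance is the Gram matrix of the queries made along $g$. In particular, orthonormal queries have independent standard normal answers.

*Entropy.* For probability measures $\mu$ and $\nu$,

$$\int e^H\,d\nu=1\quad\Longrightarrow\quad\int H\,d\mu\le\mathrm{KL}(\mu\,|\,\nu). \tag{4.1}$$

*Gaussian observations.* Let $X$ be a random unit vector and $\mathcal F$ a $\sigma$-field. Let $W'$ be a standard Gaussian vector independent of $(X,\mathcal F)$, and put $\Sigma_s=\mathrm{Cov}(X\mid\mathcal F,\sqrt sX+W')$. Then $\frac d{ds}\mathbb E\operatorname{tr}\Sigma_s=-\mathbb E\|\Sigma_s\|_2^2$ [Eldan (2020), El Alaoui and Montanari (2022)]. Therefore

$$\int_0^\infty\mathbb E\|\Sigma_s\|_2^2\,ds\le1. \tag{4.2}$$

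*Chi variables.* Let $\rho$ be the norm of a standard Gaussian vector of dimension $N-O(1)$. For real $a$, Laplace's method gives

$$\frac1N\log\mathbb Ee^{a\sqrt N\rho}\to\psi(a)=\max_{s>0}\Big\{as-\frac{s^2-1}2+\log s\Big\}. \tag{4.3}$$

The function $\psi$ is smooth, and $\psi(s-1/s)=(s^2-1)/2+\log s$.

*The threshold.* Let $\gamma_1=0$, $U\in\mathcal U$ and $\chi=(\xi'')^{-1/2}$. Then $\sqrt{U'}\le\sqrt{\xi''}+\chi(U'-\xi'')/2$. The function $\chi$ is nonincreasing, and $\chi\xi'$ vanishes at $0$. An integration by parts gives

$$\int_0^b\sqrt{U'}\le\int_0^b\sqrt{\xi''},\qquad 0\le b\le1. \tag{4.4}$$

## 5. Orthogonal ascent.

Given a subdivision, put $u_0=0$ and $u_\ell=\xi'(q_{\ell-1})$ for $1\le\ell\le K$. Let

$$\sigma^2=\xi(1)-\sum_\ell u_\ell d_\ell=\sum_\ell\int_{q_{\ell-1}}^{q_\ell}(\xi'-u_\ell)\,dq>0. \tag{5.1}$$

**LEMMA 1.** *The output of orthogonal ascent satisfies*

$$\sqrt Nf(X)=\sum_{\ell=1}^K\sqrt{(u_\ell-u_{\ell-1})d_\ell}\ \rho_\ell+\sigma Z. \tag{5.2}$$

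*Here $\rho_1,\dots,\rho_K,Z$ are independent, $Z$ is standard normal, and $\rho_\ell$ is a chi variable with $N-\ell+1$ degrees of freedom.*

PROOF. For $w$ in the range of $P_\ell$, put

$$\Psi_\ell(w)=\partial_w\Phi(m_{\ell-1})-\partial_w\Phi(m_{\ell-2}),$$

where the second term is omitted if $\ell=1$. By construction, $\nabla f(m_{\ell-2})$ lies in the span of $e_1,\dots,e_{\ell-1}$. Hence $w\cdot v_\ell=N^{-1/2}\langle G,\Psi_\ell(w)\rangle$. We have $m_i\cdot m_j=q_{\min(i,j)}$ and

$$\langle\partial_w\Phi(x),\partial_{w'}\Phi(x')\rangle=\xi'(x\cdot x')\,w\cdot w'+\xi''(x\cdot x')(w\cdot x')(w'\cdot x). \tag{5.3}$$

For $j\le\ell$, it follows that

$$\langle\Psi_\ell(w),\Psi_j(w')\rangle=\mathbf 1_{j=\ell}\,(u_\ell-u_{\ell-1})\,w\cdot w',\qquad\langle\Psi_\ell(w),\Phi(X)\rangle=(u_\ell-u_{\ell-1})\,w\cdot X.$$

By the first identity, given the past, $v_\ell$ is $\sqrt{(u_\ell-u_{\ell-1})/N}$ times a standard Gaussian vector in the range of $P_\ell$.

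By the second identity, the projection of $\Phi(X)$ on the span of all the queries is $\sum_\ell\Psi_\ell(P_\ell X)$. It contributes $\sum_\ell X\cdot v_\ell=\sum_\ell\sqrt{d_\ell}\,|v_\ell|$ to $f(X)$. Its squared norm is $\sum_\ell(u_\ell-u_{\ell-1})(1-q_{\ell-1})=\sum_\ell u_\ell d_\ell$. The remaining component of $\Phi(X)$ therefore has norm $\sigma$. Treating it as one more orthogonal query gives $Z$. □

NOTE. For $\xi(q)=q^2$, the directions $e_\ell$ are the Lanczos vectors, and Lemma 1 follows from the tridiagonal model of Trotter (1984).

By (4.3) and (5.2), for every real $\theta$, the quantity $N^{-1}\log\mathbb Ee^{\theta Nf(X)}$ converges to

$$\Lambda_{\mathbf q}(\theta)=\frac{\theta^2}2\xi(1)+\sum_\ell\Big\{\psi\Big(\theta\sqrt{(u_\ell-u_{\ell-1})d_\ell}\Big)-\frac{\theta^2}2u_\ell d_\ell\Big\}. \tag{5.4}$$

For a nondecreasing $U$ with $U(0)=0$ and for $\eta>0$, write $U_\eta=(U-\eta)_+$. By the Cauchy–Schwarz inequality,

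$$M(U_\eta)\ge M(U)-\sqrt\eta,\qquad V(U_\eta)\ge V(U). \tag{5.5}$$

**LEMMA 2.** *Let $U\in\mathcal U$ and $\eta>0$. Starting from $q_0=0$, define $q_\ell=\max\{q\le1;\ U(q)\le u_\ell+\eta\}$ until $q_K=1$. Then $K\le1+\xi'(1)/\eta$, and $u_{\ell+1}-u_\ell\ge\eta$ for $1\le\ell<K$. Moreover,*

$$\Lambda_{\mathbf q}(\theta)\ge\theta M(U_\eta)+\frac{\theta^2}2V(U_\eta),\qquad\theta\ge0. \tag{5.6}$$

*If $V(U)>0$, then*

$$\liminf\frac1N\log\mathbb P\big(f(X)\ge\lambda\big)\ge-\frac{(\lambda-M(U_\eta))_+^2}{2V(U)}. \tag{5.7}$$

PROOF. If $q_\ell<1$, then $u_{\ell+1}=\xi'(q_\ell)\ge U(q_\ell)=u_\ell+\eta$. This gives the first two assertions. It also shows that $U_\eta(q_{\ell-1})=u_{\ell-1}$ and $U_\eta(q_\ell)\le u_\ell$ for every $\ell$.

Let $\theta>0$. For any nondecreasing $U$ and any constant $z$ with $\theta U+z>0$, the inequality of the means gives

$$\theta\sqrt{U'}-\frac{\theta^2}2U\le\frac12\big(\log(\theta U+z)\big)'+\frac{\theta z}2. \tag{5.8}$$

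Equality holds when $U'=(\theta U+z)^2$.

Suppose that $u_\ell>u_{\ell-1}$. Choose $z$ so that $A=\theta u_{\ell-1}+z$ and $B=\theta u_\ell+z$ are positive and $ABd_\ell=u_\ell-u_{\ell-1}$. With $s=\sqrt{B/A}$, we have

$$\theta\sqrt{(u_\ell-u_{\ell-1})d_\ell}=s-1/s,\qquad s^2-1=\theta Bd_\ell.$$

So the $\ell$th term of the sum in (5.4) equals $\frac12\log(B/A)+\frac12\theta zd_\ell$. By (5.8), this is at least

$$\int_{q_{\ell-1}}^{q_\ell}\Big(\theta\sqrt{U_\eta'}-\frac{\theta^2}2U_\eta\Big)dq.$$

The case $u_\ell=u_{\ell-1}$ occurs only for $\ell=1$ and $\gamma_1=0$, and then both quantities vanish. Summing over $\ell$ proves (5.6).

The function $\Lambda_{\mathbf q}$ is smooth on $\mathbb R$, and its Legendre transform is finite and continuous because $\sigma>0$. By the Gärtner–Ellis theorem, the left side of (5.7) is at least $-\sup_{\theta\ge0}\{\theta\lambda-\Lambda_{\mathbf q}(\theta)\}$. Now use (5.5) and (5.6). □

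## 6. Proofs.

Fix $\theta>0$ and an integer $L$. Put $b_0=0$ and $b_\ell=\xi'(\ell/L)$ for $1\le\ell\le L$. For $0<z_1\le\dots\le z_L$, define

$$D(z)=\frac{\theta^2}2\xi(1)+\frac12\sum_{\ell=1}^L\Big\{\log\frac{\theta b_\ell+z_\ell}{\theta b_{\ell-1}+z_\ell}+\frac{\theta z_\ell}L\Big\}. \tag{6.1}$$

The main step is the following bound, which is proved in Sections 6.1 to 6.3.

**THEOREM 5.** *For every sequence of algorithms with $Q=o(N^2)$ queries,*

$$\limsup\frac1N\log\mathbb Ee^{\theta Nf(X)}\le D(z).$$

### 6.1. *Linearization of the queries.*

By conditioning on the seed, we may assume that the algorithm is deterministic. Append the query $\Phi(X)$, and orthonormalize the queries in order. A query lying in the span of the previous ones is replaced by any unit vector orthogonal to them. We still write $Q$ for the number of queries.

We obtain orthonormal queries $\varphi_t$, each a function of the previous answers. The answers $g=(g_1,\dots,g_Q)$ are independent standard normal variables, and they determine $X$. With $h_t(x)=\langle\varphi_t,\Phi(x)\rangle$, we have

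$$\sqrt Nf(X)=\sum_tg_th_t(X),\qquad\sum_th_t(X)^2=\xi(1). \tag{6.2}$$

**LEMMA 3.** *Let $h=\langle\varphi,\Phi\rangle$ with $|\varphi|=1$, and let $\tau\ge1$. There exist polynomial maps $a:\mathbb R^N\to\mathbb R$ and $c:\mathbb R^N\to\mathbb R^N$, depending only on $h$ and $\tau$, with the following property. If $|x|=1$ and $Y=x+W$ with $W\sim\mathcal N(0,I/\tau)$, then*

$$\mathbb E[a(Y)+c(Y)\cdot x]=h(x),\qquad\mathrm{Var}[a(Y)+c(Y)\cdot x]\le\frac C{\tau^2},\qquad\mathbb E|c(Y)-\nabla h(x)|^2\le\frac C\tau.$$

PROOF. Contracting a tensor with a unit vector does not increase its Hilbert–Schmidt norm. Hence $\|\nabla^jh(x)\|_2\le C$ for all $j$.

Put $\tilde h=\exp(-\Delta/2\tau)h$, which is a finite sum. The operator $\exp(-\Delta/2\tau)$ maps monomials to the Hermite polynomials of $\mathcal N(0,I/\tau)$. Taylor's formula at $x$ therefore gives an orthogonal expansion $\tilde h(x+W)=\sum_jJ_j$, with

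$$J_0=h(x),\qquad\mathbb EJ_j^2=\frac{\|\nabla^jh(x)\|_2^2}{j!\,\tau^j},\qquad W\cdot\nabla J_j-\frac1\tau\Delta J_j=jJ_j.$$

Define $c=\nabla\tilde h$ and $a(y)=\tilde h(y)+\Delta\tilde h(y)/\tau-y\cdot c(y)$. Then

$$a(Y)+c(Y)\cdot x=\sum_j(1-j)J_j.$$

The term $j=1$ vanishes, and the first two assertions follow. For the third, expand each $\partial_i\tilde h$ in the same way. This gives $\mathbb E|c(Y)-\nabla h(x)|^2=\sum_{j\ge1}\|\nabla^{j+1}h(x)\|_2^2/(j!\,\tau^j)$. □

Let $\tilde{\mathbb P}$ be the law of $g$ whose density with respect to the standard Gaussian law $\mathbb P$ is proportional to $e^{\theta Nf(X)}$. By (6.2), it is well defined and has moments of all orders. We have

$$\log\mathbb Ee^{\theta Nf(X)}=\theta N\,\tilde{\mathbb E}f(X)-\mathrm{KL}(\tilde{\mathbb P}\,|\,\mathbb P). \tag{6.3}$$

Since $Q=o(N^2)$, we can choose $\tau=\tau_N\to\infty$ with

$$\tau=o(N),\qquad Q=o(\tau^2). \tag{6.4}$$

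Under $\tilde{\mathbb P}$, add two observations of the output:

$$Y=X+W,\qquad Y'=\sqrt sX+W'.$$

Here $W\sim\mathcal N(0,I/\tau)$, $W'\sim\mathcal N(0,I)$ and $g$ are independent. The number $s\in[0,\tau]$ is chosen in Lemma 4.

Let $\mathcal F_t$ be generated by $Y,g_1,\dots,g_t$, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and $Y'$. Let $k_t$ be the relative entropy, with respect to $\mathcal N(0,1)$, of the law of $g_t$ given $\mathcal G_{t-1}$.

Given $g$, the vector $(\sqrt\tau Y,Y')$ is Gaussian, with identity covariance and a mean of squared norm $\tau+s$. Its mutual information with $g$ is thus at most $(\tau+s)/2\le\tau$. The chain rule gives

$$\sum_t\tilde{\mathbb E}k_t\le\mathrm{KL}(\tilde{\mathbb P}\,|\,\mathbb P)+\tau. \tag{6.5}$$

Apply Lemma 3 to $h_t$, and write $a_t,c_t$ for the values of the two maps at $Y$. These are $\mathcal F_{t-1}$-measurable. Put $\hat h_t(x)=a_t+c_t\cdot x$ and

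$$S_t(x)=\sum_{j\le t}\Big\{\theta\sqrt N\,g_j\hat h_j(x)-\frac{\theta^2N}2\hat h_j(x)^2\Big\}. \tag{6.6}$$

Given $g$, both $X$ and $h_t$ are fixed. So Lemma 3 and (6.2) yield

$$\sum_t\tilde{\mathbb E}[g_t\hat h_t(X)]=\sqrt N\,\tilde{\mathbb E}f(X),\qquad\sum_t\tilde{\mathbb E}\hat h_t(X)^2\le\xi(1)+\frac{CQ}{\tau^2}.$$

Together with (6.3)–(6.5), this gives

$$\log\mathbb Ee^{\theta Nf(X)}\le\tilde{\mathbb E}\Big[S_Q(X)-\sum_tk_t\Big]+\frac{\theta^2N}2\xi(1)+o(N). \tag{6.7}$$

### 6.2. *The gradient budget.*

Put $\Gamma_t=\sum_{j\le t}c_jc_j^{\mathsf T}$, and fix $\eta>0$. Let $T_0=0$ and $T_L=Q$. For $0<\ell<L$, let

$$T_\ell=\min\{t<Q;\ \operatorname{tr}\Gamma_{t+1}>N(b_\ell+\eta)\},$$

with $T_\ell=Q$ if there is no such $t$. These are nondecreasing stopping times of $(\mathcal F_t)$, and they do not depend on $s$. Put $\bar x_\ell=\tilde{\mathbb E}[X\mid\mathcal G_{T_\ell}]$.

The next lemma says that gradient variance $\xi'(q)$ cannot be collected before a part of the output of squared norm $q$ has been decided.

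**LEMMA 4.** *One can choose $s\in[0,\tau]$ so that, for $0\le\ell\le L$,*

$$\frac1N\tilde{\mathbb E}\operatorname{tr}\Gamma_{T_\ell}\le b_\ell+\eta+o(1),\qquad\tilde{\mathbb E}|X-\bar x_\ell|^2\le1-\frac\ell L+o(1). \tag{6.8}$$

PROOF. By Lemma 3 and (6.4),

$$\sum_t\tilde{\mathbb E}|c_t-\nabla h_t(X)|^2\le CQ/\tau=o(N). \tag{6.9}$$

Bessel's inequality and (5.3) give

$$\sum_t|\nabla h_t(X)|^2\le\sum_i|\partial_i\Phi(X)|^2=N\xi'(1)+\xi''(1).$$

This proves the first bound for $\ell=L$. For $\ell<L$, it holds by definition of $T_\ell$.

The second bound is trivial for $\ell=0$ and $\ell=L$. Let $\Sigma_\ell=\mathrm{Cov}(X\mid\mathcal G_{T_\ell})$. Apply (4.2) to each $\mathcal F_{T_\ell}$, and sum over $\ell$. This provides $s\in[0,\tau]$ such that

$$\sum_{0<\ell<L}\tilde{\mathbb E}\|\Sigma_\ell\|_2^2\le L/\tau=o(1).$$

Fix $0<\ell<L$, and write $T=T_\ell$. Let $X'$ be a conditionally independent copy of $X$ given $\mathcal G_T$, and put $R=X\cdot X'$. Then

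$$\tilde{\mathbb E}\big(R-|\bar x_\ell|^2\big)^2=\tilde{\mathbb E}\big[2\bar x_\ell\cdot\Sigma_\ell\bar x_\ell+\|\Sigma_\ell\|_2^2\big]=o(1). \tag{6.10}$$

On the event $\{T<Q\}$, the vectors $\varphi_t$ and $c_t$ with $t\le T+1$ are $\mathcal G_T$-measurable. For these $t$, put $\bar c_t=\tilde{\mathbb E}[\nabla h_t(X)\mid\mathcal G_T]$. Its $i$th coordinate is $\langle\varphi_t,\tilde{\mathbb E}[\partial_i\Phi(X)\mid\mathcal G_T]\rangle$. By Bessel's inequality and (5.3),

$$\sum_{t\le T+1}|\bar c_t|^2\le\sum_i\big|\tilde{\mathbb E}[\partial_i\Phi(X)\mid\mathcal G_T]\big|^2=\tilde{\mathbb E}\big[N\xi'(R)+R\,\xi''(R)\mid\mathcal G_T\big].$$

By (6.9) and Jensen's inequality, $\mathbf 1_{T<Q}\sum_{t\le T+1}|c_t-\bar c_t|^2$ has expectation $o(N)$. Combining these facts with (6.10), we obtain on $\{T<Q\}$

$$\xi'(\ell/L)+\eta<\frac1N\operatorname{tr}\Gamma_{T+1}\le\xi'(|\bar x_\ell|^2)+\varepsilon_N,$$

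where $\varepsilon_N\to0$ in probability. On $\{T=Q\}$, we have $\bar x_\ell=X$. Since $\xi'$ is increasing, $\tilde{\mathbb P}(|\bar x_\ell|^2<\ell/L)\to0$. The second bound follows, because $\tilde{\mathbb E}|X-\bar x_\ell|^2=1-\tilde{\mathbb E}|\bar x_\ell|^2$. □

### 6.3. *Gaussian mixtures.*

PROOF OF THEOREM 5. Put $z_0=0$, and define

$$\Pi_\ell(x)=\frac{\theta N}2\sum_{j\le\ell}(z_j-z_{j-1})|x-\bar x_{j-1}|^2,\qquad F_{t,\ell}=\max_{x\in\mathbb R^N}\{S_t(x)-\Pi_\ell(x)\}.$$

The variable $F_{t,\ell}$ is integrable, since it lies between $S_t(0)-\Pi_\ell(0)$ and $|g|^2/2$. The function $S_t-\Pi_\ell$ is quadratic, with Hessian $-\theta N(\theta\Gamma_t+z_\ell I)$. Therefore

$$\log\int_{\mathbb R^N}e^{S_t-\Pi_\ell}\,dx=F_{t,\ell}-\frac12A_{t,\ell}+\frac N2\log\frac{2\pi}{\theta N}, \tag{6.11}$$

where $A_{t,\ell}=\log\det(\theta\Gamma_t+z_\ell I)$.

The event $\{T_{\ell-1}<t\le T_\ell\}$ belongs to $\mathcal G_{t-1}$. On this event, $\Pi_\ell$, $S_{t-1}$ and $\hat h_t$ are $\mathcal G_{t-1}$-measurable. For each $x$, integrating $e^{S_t(x)}$ over a standard normal $g_t$ gives $e^{S_{t-1}(x)}$. By (4.1), the increment of (6.11) from $t-1$ to $t$ has conditional $\tilde{\mathbb P}$-expectation at most $k_t$. Summing over $t$ gives

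$$\tilde{\mathbb E}[F_{T_\ell,\ell}-F_{T_{\ell-1},\ell}]\le\tilde{\mathbb E}\sum_{T_{\ell-1}<t\le T_\ell}k_t+\frac12\tilde{\mathbb E}[A_{T_\ell,\ell}-A_{T_{\ell-1},\ell}].$$

We have $F_{0,1}=0$ and $F_{t,\ell+1}\le F_{t,\ell}$. Also, $S_Q(X)\le F_{Q,L}+\Pi_L(X)$. Summing over $\ell$ therefore gives

$$\tilde{\mathbb E}\Big[S_Q(X)-\sum_tk_t\Big]\le\tilde{\mathbb E}\,\Pi_L(X)+\frac12\sum_\ell\tilde{\mathbb E}[A_{T_\ell,\ell}-A_{T_{\ell-1},\ell}]. \tag{6.12}$$

By the second bound in (6.8) and a summation by parts,

$$\tilde{\mathbb E}\,\Pi_L(X)\le\frac{\theta N}{2L}\sum_\ell z_\ell+o(N).$$

The sum on the right of (6.12) can be regrouped as

$$-N\log z_1+\sum_{\ell=1}^L\tilde{\mathbb E}\operatorname{tr}\omega_\ell(\Gamma_{T_\ell}),$$

where

$$\omega_\ell(y)=\log\frac{\theta y+z_\ell}{\theta y+z_{\ell+1}}\quad(\ell<L),\qquad\omega_L(y)=\log(\theta y+z_L).$$

Each $\omega_\ell$ is concave and nondecreasing on $[0,\infty)$, because $z_\ell\le z_{\ell+1}$. Apply Jensen's inequality to the eigenvalues, and use the first bound in (6.8). This gives

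$$\tilde{\mathbb E}\operatorname{tr}\omega_\ell(\Gamma_{T_\ell})\le N\omega_\ell(b_\ell+\eta)+o(N).$$

Insert these estimates in (6.7), let $N\to\infty$, and then let $\eta\to0$. The resulting bound is $D(z)$. □

### 6.4. *Exponential moments.*

PROOF OF THEOREM 1. Since $Q_N/N\to\infty$, orthogonal ascent with a fixed subdivision belongs to $\mathcal A(Q_N)$ for large $N$. The lower bound in (3.4) follows from (5.5) and (5.6).

For the upper bound, note that $D(z)\to\infty$ when $z_1\to0$ or $z_L\to\infty$. Hence $D$ has a minimizer $z$ on the cone $0<z_1\le\dots\le z_L$. Put

$$\delta_\ell=\frac{b_\ell-b_{\ell-1}}{(\theta b_\ell+z_\ell)(\theta b_{\ell-1}+z_\ell)},\qquad r_\ell=\delta_1+\dots+\delta_\ell,\qquad r_0=0.$$

Then $\partial D/\partial z_\ell=\frac\theta2(1/L-\delta_\ell)$. We use three variations of $z$.

- All coordinates may be shifted together, in either direction. Hence $r_L=1$.
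- The coordinates of index greater than $\ell$ may be raised together. Hence $r_\ell\ge\ell/L$.
- If $z_\ell<z_{\ell+1}$, they may also be lowered together. In that case $r_\ell=\ell/L$.

A summation by parts now gives $\sum_\ell z_\ell/L=\sum_\ell z_\ell\delta_\ell$.

Define a continuous function $U$ by $U(0)=0$ and $U'=(\theta U+z_\ell)^2$ on $(r_{\ell-1},r_\ell)$. By the definition of $\delta_\ell$, we have $U(r_\ell)=b_\ell$. Equality holds in (5.8) on each interval, so

$$D(z)=\theta M(U)+\frac{\theta^2}2V(U). \tag{6.13}$$

Let $\eta=\xi''(1)/L$. On $[r_{\ell-1},r_\ell]$, we have $U\le b_\ell\le\xi'+\eta$, because $r_{\ell-1}\ge(\ell-1)/L$. Thus $U_\eta\in\mathcal U$, and (5.5) gives

$$D(z)\le\Lambda(\theta)+\theta\sqrt{\xi''(1)/L}. \tag{6.14}$$

Apply Theorem 5 and let $L\to\infty$. This proves (3.4).

We turn to (3.5). For any absolutely continuous $U$ with $U(0)=0$, an integration by parts gives

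$$\mathcal P(\chi)=\frac12\int_0^1\Big(\chi U'+\frac1\chi\Big)dq+\frac12\chi(1)\big(\xi'(1)-U(1)\big)-\frac12\int_0^1(\xi'-U)\,d\chi. \tag{6.15}$$

If $U\in\mathcal U$ and $\chi+\theta q$ is nonincreasing, the right side is at least $M(U)+\theta V(U)/2$. Hence $\theta\mathcal P(\chi)\ge\Lambda(\theta)$.

Conversely, take the function $U$ of (6.13), and let $\chi=1/(\theta U+z_\ell)$ on $(r_{\ell-1},r_\ell)$, extended by continuity at $0$ and $1$. This function has slope $-\theta$. Its jumps are downward, and they occur only where $r_\ell=\ell/L$. At these points, and at $1$, we have $U=\xi'$. So (6.13) and (6.15) give $\theta\mathcal P(\chi)=D(z)$. We conclude by (6.14). □

### 6.5. *Optimal success exponent.*

PROOF OF THEOREM 2. The lower bound on the probability, and the assertion about orthogonal ascent, follow from (5.5) and (5.7). By Theorem 1 and Markov's inequality, the upper bound follows once we show that

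$$\alpha_*(\lambda)=\sup_{\theta\ge0}\{\theta\lambda-\Lambda(\theta)\}. \tag{6.16}$$

Let $\mathcal K$ be the closure of the set of pairs $(m,V(U))$ with $U\in\mathcal U$ and $0\le m\le M(U)$. It is compact. It is also convex, since $M$ is concave and $V$ is affine. The function $\theta(\lambda-m)-\theta^2v/2$ is concave in $\theta$ and affine in $(m,v)$. By the minimax theorem, the right side of (6.16) equals

$$\min_{(m,v)\in\mathcal K}\frac{(\lambda-m)_+^2}{2v},$$

with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

The infimum over the points with $v>0$ is $\alpha_*(\lambda)$. A point $(m,0)$ matters only if $m\ge\lambda$. In that case, join it to the point $(0,\xi(1))$, which comes from $U=0$. Along this segment, the ratio tends to $0$ at $(m,0)$. This proves (6.16).

Finally, $\Lambda(\theta)\ge\theta\lambda_*$ shows that $\alpha_*(\lambda)=0$ for $\lambda\le\lambda_*$. Since $V\le\xi(1)$, we also have

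$$\alpha_*(\lambda)\ge\frac{(\lambda-\lambda_*)_+^2}{2\xi(1)}. \tag{6.17}$$

This completes the proof. □

Theorem 3(i) follows from Theorem 2 by a union bound, after enlarging $Q_N$ if necessary.

## 7. Examples and comparison with selection.

### 7.1. *Pure models.*

Let $\xi(q)=q^p$ with $p\ge3$, so that $\lambda_*=2\sqrt{(p-1)/p}$. For $0<a<1$, put

$$A=\sqrt{\xi''(a)},\qquad B=\frac{\xi'(1)-\xi'(a)}{(1-a)A},\qquad\theta=\frac{B-A}{\xi'(1)-\xi'(a)},\qquad\xi_a=1-\xi(a)-(1-a)\xi'(a).$$

**PROPOSITION 1.** *The graph of $\alpha_*$ over $(\lambda_*,\infty)$ is parameterized by*

$$\lambda=\lambda_*a^{p/2}+(1-a)A+\theta\xi_a,\qquad\alpha_*(\lambda)=\frac12\Big\{\theta^2\xi_a+\theta(1-a)A-\log\frac BA\Big\}. \tag{7.1}$$

PROOF. Let $\chi=(\xi'')^{-1/2}$ on $(0,a]$, and $\chi(q)=1/A-\theta(q-a)$ on $[a,1]$. Put $U(q)=\int_0^q\chi^{-2}$. Then $U=\xi'$ on $[0,a]$, $\chi(1)=1/B$, and $U(1)=\xi'(1)$.

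On $[a,1]$, the function $(\xi'')^{-1/2}-\chi$ is strictly convex and vanishes at $a$. It must change sign, since $U(1)=\xi'(1)$. So it is first negative and then positive, which shows that $U\le\xi'$. By convexity, we also get $\chi'\le-\theta$ on $(0,a)$.

For $\hat U\in\mathcal U$, concavity of the square root and an integration by parts give

$$M(\hat U)-M(U)\le\frac12\int_0^1\chi\,d(\hat U-U)\le\frac\theta2\int_0^1(\hat U-U)\,dq.$$

The last step uses $\hat U\le U$ on $[0,a]$ and at $1$. Hence $U$ attains the supremum defining $\Lambda(\theta)$. By (3.2) and (6.16), we have $\alpha_*(\lambda)=\theta^2V(U)/2$ at $\lambda=M(U)+\theta V(U)$. Direct integration gives

$$M(U)=\lambda_*a^{p/2}+\frac1\theta\log\frac BA,\qquad\theta V(U)=\theta\xi_a+(1-a)A-\frac1\theta\log\frac BA.$$

This proves (7.1). The level $\lambda$ is continuous in $a$, and it exceeds $\lambda_*$ because $V(U)>0$. It tends to $\lambda_*$ as $a\to1$ and to $\infty$ as $a\to0$. □

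The parameter $\theta$ is a subgradient of the convex function $\alpha_*$ at $\lambda$. Letting $a\to1$ shows that the exponent starts linearly:

$$\alpha_*(\lambda)\sim\frac{p-2}{2\sqrt{p(p-1)}}\,(\lambda-\lambda_*)\qquad\text{as }\lambda\downarrow\lambda_*. \tag{7.2}$$

For $p=3$, we have $\lambda_*\approx1.633$, while the limiting maximum of $f$ is about $1.657$ [Auffinger, Ben Arous and Černý (2013)]. This level corresponds to $a\approx0.30$, where $\alpha_*\approx0.0115$.

NOTE. For $p=2$, take $\chi(q)=1/z-\theta q$ on $[0,1]$, where $z>0$ and $z(z+2\theta)=2$. The corresponding $U$ is convex and agrees with $\xi'$ at $0$ and $1$, so $U\in\mathcal U$. The same argument gives $\lambda=\sqrt{\theta^2+2}$, and therefore

$$\alpha_*(\lambda)=\int_{\sqrt2}^\lambda\sqrt{y^2-2}\,dy,\qquad\lambda\ge\sqrt2.$$

This is the rate function of the largest eigenvalue of a Gaussian orthogonal matrix [Ben Arous, Dembo and Guionnet (2001)]. In the quadratic case, the restriction on queries thus costs nothing at the exponential scale.

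### 7.2. *Comparison with exploration/selection.*

PROOF OF THEOREM 4. Draw in advance the whole $n$-ary tree of possible offspring, down to depth $k$. The tree is independent of $f$. By a union bound, there exists $r=r(k)<1$ such that, with probability tending to $1$, all sibling directions satisfy $|w\cdot w'|\le r$. We condition on such a tree.

Fix a small $\delta>0$, and put $q_0=0$ and $p_0=2$. For $j=1,\dots,k$, choose $p_j>p_{j-1}$ and then $q_j>q_{j-1}$ so that

$$\big(q_{j-1}+r(1-q_{j-1})\big)^{p_j}\le\delta,\qquad q_j^{p_j}\ge1-\delta.$$

We take $q_j<1$ for $j<k$, and $q_k=1$. Let $\xi(q)=\sum_{j=1}^kq^{p_j}$. Then $\xi(1)=k$, and $\lambda_*\le2k$ by subadditivity of the square root. So (6.17) gives $\alpha_*(3k)\ge k/2$.

Fix a parent $x$ of depth $j-1$, and consider the variables $\sqrt N(f(x')-f(x))$, where $x'$ runs over its offspring. They are centered Gaussian, with variance $\xi(q_j)-\xi(q_{j-1})\ge1-2\delta$. Their covariances are at most $\xi(q_{j-1}+rd_j)-\xi(q_{j-1})$, to which each monomial contributes at most $\delta$. So their correlations are at most $\delta'=k\delta/(1-2\delta)$.

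By Slepian's lemma, the maximum of the standardized variables stochastically dominates

$$\sqrt{\delta'}\,Z_0+\sqrt{1-\delta'}\max_{1\le i\le n}Z_i,$$

where the $Z_i$ are independent standard normal variables. The event $\max_iZ_i<3.9\sqrt N$ has doubly exponentially small probability. The event $\sqrt{\delta'}Z_0<-\sqrt N/2$ has probability at most $e^{-N/(8\delta')}$.

For small $\delta$ and large $N$, the best offspring therefore improves on $x$ by at least $3$, except with probability $2e^{-N/(8\delta')}$. Choose $\delta$ so that $1/(8\delta')>8k$ as well. A union bound over the at most $kn^{k-1}$ parents shows that $f(\hat x_k)\ge3k$ with probability tending to $1$. □

## APPENDIX

**Proof of Theorem 3(ii).** We combine a second moment bound with concentration, in the manner of Frieze (1990). Constants $C$ may now depend on $\lambda$ and $\varepsilon$, but not on $p$.

For the pure models, $\alpha_*$ is convex and $0\le\alpha_*(y)\le y^2/2$. So it is locally Lipschitz, uniformly in $p$. It is therefore enough to prove, for $0<\varepsilon<1$, that $\lceil e^{N(\alpha_*(\lambda)+\varepsilon)}\rceil$ runs reach $\lambda-\varepsilon$.

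*Step 1. A subdivision of bounded length.* Choose $U\in\mathcal U$ whose ratio in (3.2) is at most $\alpha_*(\lambda)+\varepsilon/2$. Apply Lemma 2 with $\eta=\eta_0p$, where $0<\eta_0<1$. Let $q'=\eta_0^{1/(p-1)}$, so that $\xi'(q')=\eta$. Use (4.4) on $[0,q']$, and the Cauchy–Schwarz inequality on the rest of $\{U\le\eta\}$. This gives

$$M(U)-M(U_\eta)\le2\sqrt{\eta_0}+\sqrt{\eta(1-q')}\le2\sqrt{\eta_0}+\sqrt{2\eta_0\log(1/\eta_0)}.$$

Fix $\eta_0$ so that the right side is at most $\varepsilon/2$. For $p\ge1/\eta_0$, the subdivision satisfies

$$K\le1+\frac1{\eta_0},\qquad1-q_1\le\frac Cp,\qquad u_\ell-u_{\ell-1}\ge1\quad(\ell\ge2),\qquad\sigma^2\ge\xi(q_1)\ge\eta_0^2. \tag{A.1}$$

Let $g$ be the vector of answers to the orthonormalized queries of Lemma 1, including the last one. Its dimension is at most $KN$. Let $\mathcal S$ be the event

$$f(X)\ge\lambda-\varepsilon/2,\qquad\rho_\ell\ge\sqrt N/2\quad(\ell\ge2),\qquad|g|^2\le C_0N.$$

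By (5.7), the first condition has probability at least $\exp(-N(\alpha_*(\lambda)+\varepsilon/2+o(1)))$. The first two conditions are increasing in the independent variables of (5.2). By Harris' inequality, the second one costs only a factor $1-o(1)$. For a large constant $C_0$, the third one fails with much smaller probability. Thus

$$\pi_N:=\mathbb P(\mathcal S)\ge\exp\big(-N(\alpha_*(\lambda)+\varepsilon/2+o(1))\big). \tag{A.2}$$

This probability is the same for every starting direction $e_1$.

*Step 2. Two runs.* Take two runs on the same objective, with independent starting directions $e_1$ and $e_1'$. Since $\pi_N\ge e^{-N(\lambda^2/2+1)}$ for large $N$, there exists $r=r(\lambda)<1$ with $\mathbb P(|e_1\cdot e_1'|>r)\le\pi_N$.

Suppose that $|e_1\cdot e_1'|\le r$. By (A.1), for large $p$, every inner product between a point $m_\ell$ of one run and a point of the other is at most $r'=(1+r)/2$ in absolute value.

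Again by (A.1), a unit vector in the span of the queries of one run can be written as $c\,\Phi(X)+\sum_\ell\partial_{w_\ell}\Phi(m_\ell)$, with $|c|,|w_\ell|\le C$. By (5.3) and its analogues for $\Phi$, two such vectors from different runs have inner product at most

$$\delta=Cp^2(r')^{p}$$

in absolute value. So the Gram matrix of the queries of both runs has its spectrum in $[1-\delta,1+\delta]$.

By the description of adaptive queries in Section 4, the density of $(g,g')$ on $\mathcal S\cap\mathcal S'$ is at most $e^{C\delta N}$ times the standard Gaussian density. Consequently,

$$\mathbb P(\mathcal S\cap\mathcal S')\le\pi_N^2e^{C\delta N}+\pi_N\,\mathbb P(|e_1\cdot e_1'|>r)\le2\pi_N^2e^{C\delta N}.$$

The left side is the second moment of $\mathbb P(\mathcal S\mid G)$. By the Paley–Zygmund inequality, the set

$$\mathcal B=\{G;\ \mathbb P(\mathcal S\mid G)\ge\pi_N/2\}$$

has probability at least $e^{-C\delta N}/8$.

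*Step 3. Concentration.* By Gaussian concentration, with probability tending to $1$, there exists $G^0\in\mathcal B$ with $|G-G^0|\le C\sqrt{\delta N}$. Let $f^0$ be the corresponding objective. On the unit ball, the values and the gradients of $f$ and $f^0$ differ by at most $Cp\sqrt\delta$.

By the Sudakov–Fernique inequality, the supremum of $\langle G,x_1\otimes\dots\otimes x_p\rangle$ over unit vectors has mean at most $p\sqrt N$. Hence, with probability tending to $1$, the gradient and the Hessian of $f$ have operator norm at most $2p^3$ on the ball.

Take a starting direction for which $\mathcal S$ holds under $G^0$, and run the algorithm from it on both objectives. Put $\beta_\ell=\max_{j\le\ell}|e_j-e_j^0|$, so that $\beta_1=0$. For $\ell\ge2$, the preceding bounds give

$$|v_\ell-v_\ell^0|\le Cp^3(\beta_{\ell-1}+\sqrt\delta).$$

On $\mathcal S$, we have $|v_\ell^0|\ge1/2$ by (A.1). Therefore $\beta_\ell\le Cp^3(\beta_{\ell-1}+\sqrt\delta)$, and

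$$|f(X)-f^0(X^0)|\le(Cp^3)^{K+1}\sqrt\delta.$$

Since $K$ is bounded and $\delta$ decays exponentially in $p$, this is at most $\varepsilon/2$ for $p\ge p_0$.

Thus, with probability tending to $1$ over $G$, a single run reaches $\lambda-\varepsilon$ with conditional probability at least $\pi_N/2$. The runs are independent given $G$, and $\pi_Ne^{N(\alpha_*(\lambda)+\varepsilon)}\to\infty$ by (A.2). □
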